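# SUBQUADRATIC SAMPLING ERROR FOR METRIC-PATH DISCRETE FLOW MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Metric-path discrete flow models are sampled by updating all $N$ tokens in parallel from one network evaluation per step. The existing analysis bounds the error after $K$ steps through the travel cost of the rate, and gives order $N^2/K$ in total variation. We prove a bound of order $N^{5/4}/K$ for the same sampler, at any fixed stopping time. It holds for every data distribution and codebook, covers the travel-optimal and kinetic-optimal rates, and needs no Lipschitz assumption. Our key observation is that the total influence of all noisy tokens on the posterior of one clean token is $O(\sqrt N)$, even when the path has no Markov forward process. An energy estimate for the sampler then puts this influence under a square root. For one-hot and hypercube codebooks the bound improves to $N/K$, and we show that order $N$ steps are necessary for every codebook. Our constant is exponential in the final inverse temperature, and we prove that no subquadratic bound can have a constant polynomial in this temperature and in the logarithm of the vocabulary size.

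## 1 INTRODUCTION

Discrete flow models (Gat et al., 2024) with metric-induced paths (Shaul et al., 2025) underlie several recent image and video generators (Wang et al., 2026; Deng et al., 2026). Their standard sampler, always-valid Euler (AVE), freezes the posterior at the start of a step and lets the tokens jump independently. Anonymous (2026, Theorem 2 and Corollary 2) bounded its error by a temporal term, a jump term, and $N-1$ times a travel term. This bound motivates their travel-optimal (TO) rate.

Travel is itself proportional to $N$, so that guarantee asks for order $N^2$ steps under any choice of rate. Bounds for other discrete flows are also quadratic in the worst case (Wan et al., 2026; Pham et al., 2026). Linear bounds are known for discrete diffusions (Dmitriev et al., 2026a;b), but they rely on a Markov forward process. A metric path need not have one, and a token can even become less informative as sampling proceeds.

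We show that the quadratic dependence can nevertheless be removed. Let $S$ be the vocabulary size, $B$ the normalized final inverse temperature, and $h$ the largest step, so that $h=B/K$ on a uniform grid. Our main result (Theorem 2) gives, for every data distribution,

$$\mathrm{TV}(\widehat p_B,p_B)\le C\sqrt{\log S}\,(e^BN)^{5/4}\,h .$$

When jumps are short, the same theorem replaces the travel term by its square root, with polynomial constants. For any fixed codebook with distinct codewords, the exponent stays below two even if $B$ grows enough to reach the data distribution (Corollary 1). For one-hot and hypercube codebooks and fixed $B$, the exponent is one (Corollary 2).

Two lower bounds delimit these results. Every codebook requires $\Omega(N)$ steps in the worst case (Theorem 3), so the dependence on $N$ in Corollary 2 is optimal. If the codebook may grow with $N$ and $B$ is of order $\log N$, then order $N^2$ steps can be necessary (Theorem 4). For a general fixed codebook, we leave open where in $[1,5/4]$ the optimal exponent lies.

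## 2 Preliminaries

### 2.1 Metric paths and their rates

Fix $N,S\ge2$ and embeddings $e_1,\dots,e_S$, not all equal. Put $d(b,a)=\|e_b-e_a\|^2$ and $c=\sqrt d$. We rescale so that $\max d=1$ and use the inverse temperature $\beta\in[0,B]$ as time. In the notation of Anonymous (2026), $B=\beta_{t_K}d_{\max}$. The conditional path is

$$W_\beta(b\mid a)=\frac{e^{-\beta d(b,a)}}{\sum_v e^{-\beta d(v,a)}},\qquad \frac{e^{-\beta}}S\le W_\beta(b\mid a)\le\frac{e^{\beta}}S. \tag{1}$$

Let $\bar d_\beta(a)$ be the mean of $d(\cdot,a)$ under $W_\beta(\cdot\mid a)$. The score $s_\beta(b,a)=\partial_\beta\log W_\beta(b\mid a)=\bar d_\beta(a)-d(b,a)$ is centered, has absolute value at most $1$, and has variance at most $1/4$.

The clean sequence $A\in[S]^N$ has an arbitrary law. Given $A$, the noisy tokens $X^i\sim W_\beta(\cdot\mid A^i)$ are independent. We write $\mathbb E_\beta$ for expectation over $(A,X)$, $p_\beta$ for the law of $X$, and $\pi^i_{\beta,x}$ for the law of $A^i$ given $X=x$. The index $\beta$ is dropped when it is clear.

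A conditional rate matrix $r_\beta(v\mid b,a)$ is **admissible** if

$$\sum_bW_\beta(b\mid a)\,r_\beta(v\mid b,a)=\partial_\beta W_\beta(v\mid a),\qquad \lambda_\beta(b\mid a):=\sum_{v\ne b}r_\beta(v\mid b,a)\le1. \tag{2}$$

No regularity in $\beta$ is required. The TO rate has the minimal intensity $\lambda_\beta(b\mid a)=[d(b,a)-\bar d_\beta(a)]_+$. The kinetic-optimal (KO) rate is $W_\beta(v\mid a)[d(b,a)-d(v,a)]_+$ for $v\neq b$. Both are admissible, and both satisfy $\lambda_\beta(b\mid a)\le d(b,a)$. The marginal rate and its jump intensity are

$$R^i_\beta(v\mid x)=\sum_a\pi^i_{\beta,x}(a)\,r_\beta(v\mid x^i,a),\qquad \Lambda^i_\beta(x)=\sum_{v\ne x^i}R^i_\beta(v\mid x).$$

### 2.2 One-jump samplers

Take a grid $0=\beta_0<\dots<\beta_K=B$ with steps $h_k=\beta_{k+1}-\beta_k$ and $h=\max_kh_k\le1$. Sampling starts from the uniform law $p_0$, and $\widehat p_{\beta_k}$ denotes the sampler's law after $k$ steps. We call the following three samplers **one-jump samplers**. Each updates the coordinates independently, using the rates at $\beta_k$.

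- *Euler* draws coordinate $i$ from $\delta_{x^i}+h_kR^i(\cdot\mid x)$. We denote its kernel by $P_k$.
- *AVE* jumps with probability $1-e^{-h_k\Lambda^i(x)}$, to a token drawn proportionally to $R^i(\cdot\mid x)$.
- *Sampled AVE* draws $\hat a\sim\pi^i_x$ and applies the AVE rule to $r(\cdot\mid x^i,\hat a)$, as is done in practice.

For a sampler with arbitrary Markov kernels $\widetilde P_k$, define its deviation from Euler under the true marginals,

$$\epsilon_k=\mathbb E_{\beta_k}\mathrm{TV}\big(\widetilde P_k(X,\cdot),P_k(X,\cdot)\big). \tag{3}$$

Since $0\le t-(1-e^{-t})\le t^2/2$ for $t\ge0$, one-jump samplers have $\epsilon_k\le Nh_k^2/2$.

**Notation.** The sequence $x^{j\to v}$ is $x$ with coordinate $j$ set to $v$. We write $pu=\sum_xp(x)u(x)$ and $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $\mathsf H$ is a metric and $\mathsf H^2\le\mathrm{KL}\le\chi^2$. Unless stated otherwise, $C$ is a universal constant that may change between occurrences.

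## 3 Problem and Motivation

On a uniform grid and in our units, Corollary 2 of Anonymous (2026) states that AVE satisfies

$$\|\widehat p_B-p_B\|_1\le\sum_kh^2L^t_k+h\,\mathcal J+(N-1)\,hB\,\mathcal T. \tag{4}$$

Here $L_k^t$ is an assumed Lipschitz constant of the rate in time, $\mathcal J=\sum_kh_k\sum_i\mathbb E_{\beta_k}\Lambda^i(X)$, and the total travel is

$$\mathcal T=\sum_kh_k\,\mathbb E_{\beta_k}\sum_j\sum_{v\ne X^j}R^j(v\mid X)\,c(X^j,v).$$

For fixed $B$ and a fixed codebook with distinct codewords, each coordinate contributes a positive constant to $\mathcal T$. The right side of (4) is therefore at least of order $N^2/K$ for every data distribution.

The proof of (4) loses in two places. It lets each jump change each posterior by the largest possible amount, which we rule out on average in Section 4. It also charges every misplaced jump at full price, although most single jumps barely affect the probability of a given final event. We exploit this in Section 5 by replacing the one-step kernel bound with a bound on test functions.

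## 4 Posterior Influence

We measure the effect of jumps on the other coordinates by the **posterior influence**

$$\mathcal I_\beta=\sum_{i\ne j}\mathbb E_\beta\sum_{v\ne X^j}R^j(v\mid X)\,\chi^2\big(\pi^i_X\,\big\|\,\pi^i_{X^{j\to v}}\big). \tag{5}$$

It vanishes for product data. In general it is controlled by a travel cost that is quadratic at short distances.

**Proposition 1 (Influence and travel).** *For every data distribution and admissible rate,*

$$\mathcal I_\beta\le(N-1)\,\mathbb E_\beta\sum_j\sum_{v\ne X^j}R^j(v\mid X)\sinh^2\big(\beta c(X^j,v)\big).$$

This bound still treats the $N(N-1)$ pairs separately. To treat them together, we compare the jumps of the flow with uniform resampling. Set

$$\gamma_{ij}(x)=\frac1S\sum_v\mathsf H^2\big(\pi^i_x,\pi^i_{x^{j\to v}}\big),\qquad\mathcal G_\beta=\sum_{i\ne j}\mathbb E_\beta\,\gamma_{ij}(X).$$

**Proposition 2 (Square-root bound on influence).** *For every data distribution and admissible rate,*

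$$\mathcal I_\beta\le24e^{2\beta}\,\mathcal G_\beta,\qquad\mathcal G_\beta\le e^{\beta/2}(2+\log S)\,N^{3/2}. \tag{6}$$

The second inequality has a statistical reading. The total influence on $\pi^i$ is at most the speed at which its log-loss grows when uniform noise is added to all tokens. This perturbation has Fisher information $O(N)$, so it moves the loss at speed $O(\sqrt N)$. The argument involves a single value of $\beta$, which is why it needs no forward process.

## 5 Theoretical Analysis

Our one-step estimate is expressed through the variance that the step itself creates in a test function.

**Theorem 1 (One-step weak error).** *Let the rate be admissible and $Nh_k\le1/2$. For $u:[S]^N\to[0,1]$, put*

$$V_k(u)=\mathbb E_{\beta_k}\mathrm{Var}_{P_k(X,\cdot)}(u),\qquad\alpha_k^2=Nh_k^3\,(N+\mathcal I_{\beta_k}).$$

*Then*

$$\big|p_{\beta_k}P_ku-p_{\beta_{k+1}}u\big|\le C\Big(\alpha_k\sqrt{V_k(u)}+\alpha_k^2+Nh_k^2\Big). \tag{7}$$

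All proofs are in Appendix B. We apply (7) with $u$ equal to the sampler's probability of ending in a given event. Along the sampler these probabilities form a bounded martingale, so their conditional variances sum to at most one. Applying (7) to $u^2$ transfers this budget to the true marginals. As a result, the $\alpha_k$ accumulate in $\ell_2$.

**Proposition 3 (Error accumulation).** *For every admissible rate and every sampler with deviations (3),*

$$\mathrm{TV}(\widehat p_B,p_B)\le C\Big[(1+B)Nh+h\Big(N\sum_kh_k\mathcal I_{\beta_k}\Big)^{1/2}+\sum_k\epsilon_k\Big]. \tag{8}$$

Combining this with Section 4 gives the main result.

**Theorem 2 (Final sampling error).** *Define $\mathcal T^\sharp$ like $\mathcal T$, with $\sinh^2(\beta_kc)$ in place of $c$. For every codebook, data distribution, admissible rate and grid, each one-jump sampler satisfies*

$$\mathrm{TV}(\widehat p_B,p_B)\le Ch\,\min\Big\{\sqrt{\log S}\,(e^BN)^{5/4},\ \ N\big(1+B+\sqrt{\mathcal T^\sharp}\big)\Big\}. \tag{9}$$

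*For any other sampler, (9) holds with $C\sum_k\epsilon_k$ added.*

At fixed $B$, accuracy $\varepsilon$ thus takes $O(N^{5/4}\sqrt{\log S}/\varepsilon)$ steps, against order $N^2/\varepsilon$ from (4). If all jumps have length at most $1/B$, then $\mathcal T^\sharp\le2B\mathcal T$, and the term $Nh\cdot B\mathcal T$ of (4) becomes $Nh\sqrt{B\mathcal T}$. The constant $L_k^t$ has disappeared, so transport plans may be chosen separately at each grid point.

**Practical variants.** The last sentence of Theorem 2 covers three common modifications.

- A learned posterior $\widetilde\pi$ adds at most $h_k\sum_i\mathbb E_{\beta_k}\mathrm{TV}(\widetilde\pi^i_X,\pi^i_X)$ to $\epsilon_k$.
- Omitting temporal integration replaces $h_k$ by $h_k'=\dot\beta_{t_k}(t_{k+1}-t_k)$ and adds at most $N|h_k'-h_k|$. This sums to $O(N/K)$ for a $C^2$ scheduler on a uniform $t$-grid.
- The row-Sinkhorn rate of Anonymous (2026) realizes an inflow $\widehat\nu$ in place of the exact inflow $\nu=[\partial_\beta W]_+$. Rerouting the excess inflow to the tokens with a deficit, as in Altschuler et al. (2017), gives an admissible flux within $\ell_1$ distance $\|\widehat\nu-\nu\|_1$. So the first bound in (9) holds up to the landing term $C\sum_kh_k\sum_i\mathbb E\|\widehat\nu_{\beta_k}(\cdot\mid A^i)-\nu_{\beta_k}(\cdot\mid A^i)\|_1$.

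Reaching the data distribution requires $B$ of order $\log N$. Jumps are rare at such late times, and the improvement survives.

**Corollary 1 (Arbitrary stopping time).** *Suppose $\delta=\min_{a\ne b}d(a,b)>0$. Let the rate be admissible with $\lambda_\beta(b\mid a)\le d(b,a)$, as for TO and KO. For all $B$ and all data distributions, each one-jump sampler satisfies*

$$\mathrm{TV}(\widehat p_B,p_B)\le CS^2(1+B)\,N^{\kappa}h,\qquad\kappa=2-\frac{6\delta}{5+8\delta}<2.$$

*For a fixed codebook, $\widetilde O(N^\kappa/\varepsilon)$ steps therefore bring the output within $\varepsilon$ of the data distribution.*

Some codebooks do have a forward process. Call a codebook **degradable** if there are rate matrices $G_\beta$, $0<\beta\le B$, such that

$$-\partial_\beta W_\beta(v\mid a)=\sum_bW_\beta(b\mid a)G_\beta(b,v),$$

and $G_\beta(b,v)\ge g>0$ whenever $b,v$ are adjacent in a fixed connected graph on $[S]$.

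One-hot codebooks are degradable. There $W_\beta(\cdot\mid a)=\rho\,\delta_a+(1-\rho)/S$ with $\rho=(e^\beta-1)/(e^\beta+S-1)$, and $G_\beta(b,v)=\dot\rho/(S\rho)$ for $v\neq b$. So are hypercube codebooks with $n$ bits, for which $G_\beta$ flips each bit at rate $1/(2n\sinh(\beta/n))$.

**Corollary 2 (Linear rate).** *For a degradable codebook, every data distribution and every admissible rate, each one-jump sampler satisfies $\mathrm{TV}(\widehat p_B,p_B)\le C(S,B,g)\,Nh$.*

The sampling rate need not be the time reversal of $G_\beta$, so TO and KO are included.

## 6 Lower Bounds

**Dependence on the length.** No choice of rate or grid gives a sublinear worst-case guarantee.

**Theorem 3 (Linearly many steps are necessary).** *For every codebook and $B>0$ there is $c_0>0$ with the following property. For every $N$, admissible rate, one-jump sampler and grid with $K\le c_0N$ steps, some data distribution has $\mathrm{TV}(\widehat p_B,p_B)\ge1/3$.*

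For degradable codebooks, the worst-case number of steps at any fixed accuracy below $1/3$ is therefore $\Theta(N)$.

**Dependence on the stopping time.** The first bound in (9) is exponential in $B$, whereas the explicit constants in (4) are polynomial. The next result explains this price.

**Theorem 4 (Quadratic cost at low temperature).** *For each large $N$ there are a codebook with $S=N^{O(1)}$ tokens, some sharing an embedding, and a data distribution with the following property. Let $B=40\log N$, and let the grid divide $[B-8,B]$ into $n$ equal steps, where $n/N\to\infty$ and $n/N^2\to0$. For every admissible rate of minimal intensity, including TO, each one-jump sampler satisfies*

$$\mathrm{TV}(\widehat p_{B-8},p_{B-8})+\mathrm{TV}(\widehat p_B,p_B)\ge1-o(1).$$

Suppose a bound $\Psi(B)(\log S)^{O(1)}N^{2-\eta}h$ held for all codebooks, with $0<\eta<1$ and $\Psi$ nondecreasing. Apply it at both stopping times, with $n=\lceil N^{2-\eta/2}\rceil$ and $h=8/n$. Theorem 4 then forces $\Psi(B)\ge e^{(\eta/80-o(1))B}$.

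## 7 Conclusion

We reduced the error bound for one-jump samplers on metric paths from $N^2/K$ to $N^{5/4}/K$ for arbitrary data, and to $N/K$ for degradable codebooks. The proofs control how much the posterior moves and how much a final event can depend on one step. The optimal exponent for general codebooks remains open. Theorem 3 also shows that good performance at $K\ll N$ must be explained by structure in the data or by a weaker metric.

## REFERENCES

J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

Anonymous. Minimal travel sampling for metric-path discrete flow models. Under review at ICLR 2027, 2026.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

A. Campbell et al. A continuous time framework for discrete denoising models. *NeurIPS*, 2022.

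H. Chen and L. Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. arXiv:2402.08095, 2024.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

H. Deng et al. Uniform discrete diffusion with metric path for video generation. *ICLR*, 2026.

D. Dmitriev, Z. Huang, and Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026a.

D. Dmitriev, Z. Huang, and Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026b.

I. Gat et al. Discrete flow matching. *NeurIPS*, 2024.

X. Guo, J. Zhang, and L. Zhou. The activity geometry of discrete generative sampling. arXiv:2611.32380, 2026.

K. Kan et al. Vocabulary-size-independent convergence of discrete diffusion models: Adjoint equations induce the right space. arXiv:2605.17232, 2026.

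W. Mou, N. Flammarion, M. Wainwright, and P. Bartlett. Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity. *Bernoulli*, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

L.-T.-N. Pham, G. Conforti, Z. Ren, and A. Durmus. Discrete flow matching: Convergence guarantees under minimal assumptions. arXiv:2605.08882, 2026.

*Score accuracy and the query complexity of diffusion sampling.* arXiv:2612.27482, 2026.

N. Shaul et al. Flow matching with general discrete paths: A kinetic-optimal perspective. *ICLR*, 2025.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 1990.

Z. Wan, Y. Ouyang, L. Xie, H. Zha, F. Fang, and G. Cheng. Corrected samplers for discrete flow models. arXiv:2601.22519, 2026.

J. Wang et al. FUDOKI: Discrete flow-based unified understanding and generation via kinetic-optimal velocities. *NeurIPS* 38, 2026.

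Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Related Work

**Error bounds for discrete flows.** The closest result is (4), whose proof contains the likelihood-ratio calculation behind Proposition 1. Campbell et al. (2022) gave an earlier total variation bound for tau-leaping that is quadratic in the dimension. Wan et al. (2026) obtain $\widetilde O(N^2S/\varepsilon^2)$ Euler steps on mixture paths, and Pham et al. (2026) obtain $\widetilde O(N^2/\varepsilon^2)$ steps for uniform random-walk bridges. Guo et al. (2026) characterize the excess jump activity of the KO rate on metric paths. Uniformization (Chen & Ying, 2024) is exact and would use $O(NB)$ expected evaluations here, but it changes one token at a time and does not bound the error of the parallel samplers.

**Discrete diffusions.** For uniform diffusion, Dmitriev et al. (2026a) show that tau-leaping reaches KL error $\varepsilon$ in $\widetilde O(N/\varepsilon)$ steps, and give a matching algorithmic lower bound. Dmitriev et al. (2026b) replace $N$ by the dual total correlation for a leave-one-out sampler. These works, like Benton et al. (2024), integrate a dissipation identity along the forward process. We borrow that idea for Corollary 2. In Theorem 2 it is replaced by Proposition 2.

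**Proof techniques.** Propagating a test function backward is classical (Talay & Tubaro, 1990), and Kan et al. (2026) use it for discrete diffusions. Mou et al. (2022) absorb discretization error into a dissipation term for Langevin dynamics. The Cauchy–Schwarz step in Proposition 2 parallels the $\sqrt N$ bound on the total influence of monotone Boolean functions (O'Donnell, 2014). Theorem 3 adapts the hidden random code of unknown size from Xun & Price (2026), also used by Chen & Wang (2026) and in arXiv:2612.27482. Those works bound arbitrary algorithms with inexact scores, while we bound specific samplers with exact posteriors.

## B Proofs

### B.1 Proof of Proposition 1

Let $x'=x^{j\to v}$ and $t=\beta c(x^j,v)$. Let $L(a)$ be the ratio of the posteriors of the whole sequence $A$ at $x$ and at $x'$. By Bayes' rule, $L(a)\propto\exp(2\beta\langle e_{x^j}-e_v,e_{a^j}\rangle)$. The codebook has diameter one, so $m\le L\le me^{2t}$ with $m=\min L$.

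Under the posterior at $x'$, $L$ has mean one. From $\mathbb E(L-m)(me^{2t}-L)\ge0$ we get

$$\mathrm{Var}\,L\le(1-m)(me^{2t}-1)\le\sinh^2t,$$

where the last step maximizes over $m$. Marginalizing to $A^i$ does not increase $\chi^2$. Summing over $i\ne j$ proves the claim. □

### B.2 Proof of Proposition 2

**Step 1: single-site updates.** Define

$$T^i_x=\delta_{x^i}+R^i(\cdot\mid x)=\sum_a\pi^i_x(a)\big[\delta_{x^i}+r(\cdot\mid x^i,a)\big]. \tag{10}$$

By (2), each bracket is a probability vector. Let $T^i$ be the kernel on sequences that redraws coordinate $i$ from $T^i_x$, and let $\sigma^i(x)=\mathbb E[s(X^i,A^i)\mid X=x]$. Bayes' rule and (2) give

$$(pT^i)(y)=\sum_{a\in[S]^N}\Pr(A=a,X=y)\big(1+s(y^i,a^i)\big)=p(y)\big(1+\sigma^i(y)\big)\le2p(y). \tag{11}$$

**Step 2: comparison with uniform resampling.** Suppose $x$ and $x'$ differ only at $j$. Changing $x'$ to $x$ multiplies each unnormalized posterior weight by a factor in $[e^{-\beta},e^\beta]$, so $\pi^i_x\le e^{2\beta}\pi^i_{x'}$. Hence

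$$\chi^2(\pi^i_x\|\pi^i_{x'})\le(1+e^\beta)^2\,\mathsf H^2(\pi^i_x,\pi^i_{x'})\le8e^{2\beta}\big(\gamma_{ij}(x)+\gamma_{ij}(x')\big).$$

The second step is the triangle inequality through $\pi^i_{x^{j\to v}}$, averaged over $v$. Now draw $x\sim p$ and $x'\sim T^j(x,\cdot)$. By (11), the law of $x'$ is at most $2p$. This gives $\mathcal I_\beta\le24e^{2\beta}\mathcal G_\beta$.

**Step 3: the square-root bound.** Fix $i$. Let $\psi(a,x)=-\log\pi^i_x(a^i)$, and let $U$ be an independent uniform token. The law of $(A,X^{j\to U})$ has density $1+\zeta_j$ with respect to that of $(A,X)$, where

$$1+\zeta_j=\frac1{S\,W_\beta(X^j\mid A^j)}\le e^\beta.$$

Therefore

$$\mathbb E\gamma_{ij}(X)\le\mathbb E\,\mathrm{KL}\big(\pi^i_X\|\pi^i_{X^{j\to U}}\big)=\mathbb E\big[\psi(A,X^{j\to U})-\psi(A,X)\big]=\mathbb E\big[\psi(A,X)\,\zeta_j\big].$$

Given $A$, the $\zeta_j$ are independent and centered, with variance at most $e^\beta$. Cauchy–Schwarz gives

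$$\sum_{j\ne i}\mathbb E\gamma_{ij}(X)\le\big(Ne^\beta\,\mathbb E\psi^2\big)^{1/2}.$$

Tokens of posterior mass below $e^{-t}/S$ have total posterior mass at most $e^{-t}$, so $\Pr(\psi>\log S+t)\le e^{-t}$. Since $\psi\ge0$, this yields $\mathbb E\psi^2\le(1+\log S)^2+1\le(2+\log S)^2$. Summing over $i$ proves (6). □

### B.3 Proof of Theorem 1

We drop the index $k$, write $p=p_\beta$ and $z=Nh\le1/2$, and set

$$\mathcal D^2=\frac1N\sum_i\mathbb E\sum_vT^i_X(v)\big(u(X^{i\to v})-u(X)\big)^2,\qquad\phi^2=\frac{\mathcal I_\beta}{N(N-1)}.$$

**Step 1: three elementary estimates.** The scores $s(X^i,A^i)$ are independent and centered given $A$. By Jensen's inequality, for every $I\subseteq[N]$,

$$\mathbb E\Big(\sum_{i\in I}\sigma^i(X)\Big)^2\le\frac{|I|}4. \tag{12}$$

With $\mathbf s=\sum_is(X^i,A^i)$, differentiation gives $\dot p=p\sum_i\sigma^i$ and $\ddot p\,u=\mathbb E[(\mathbf s^2-\mathbb E[\mathbf s^2\mid A])\,u(X)]$. Thus $|\ddot p\,u|\le N/4$ at all times, and

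$$|p_{\beta+h}u-pu-h\,\dot p\,u|\le Nh^2/8. \tag{13}$$

Finally, $(1-h)^N\ge1/2$ implies $P(x,x)\ge1/2$ and $P(x,x^{i\to v})\ge hR^i(v\mid x)/2$ for $v\neq x^i$. Writing the variance with two independent copies gives $\mathrm{Var}_{P(x,\cdot)}(u)\ge P(x,x)\sum_yP(x,y)(u(y)-u(x))^2$. Hence

$$V(u)\ge z\mathcal D^2/4. \tag{14}$$

**Step 2: parallel and sequential updates.** An Euler step selects each coordinate with probability $h$ and redraws the selected ones from $T^i_x$. Exactly $m$ coordinates are selected with probability $w_m\le z^m/m!$.

Given $m$, let $i_1,\dots,i_m$ be uniformly random distinct indices. Independently let $x_0\sim p$, and put $x_l=x_{l-1}^{i_l\to v_l}$. We consider two laws for these variables:

- under $\mathbb P_m$, the token $v_l$ is drawn from $T^{i_l}_{x_0}$;
- under $\mathbb Q_m$, it is drawn from $T^{i_l}_{x_{l-1}}$.

With $F=u(x_m)-u(x_0)$, we have $pPu-pu=\sum_mw_m\mathbb P_mF$.

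Under $\mathbb Q_m$ and given all indices, the law of $x_l$ is at most $2^lp$ by (11). Each $i_l$ is uniform, so Minkowski's inequality over the $m$ increments gives

$$(\mathbb Q_mF^2)^{1/2}\le m\,2^{m/2}\,\mathcal D. \tag{15}$$

**Step 3: sequential updates follow the path.** Put $f^i=T^iu-u$. By (11), $\frac1N\sum_ipf^i=\dot p\,u/N$. Telescoping, and using (11) again,

$$pT^{i_1}\cdots T^{i_{l-1}}-p=\sum_{n<l}(p\sigma^{i_n})\,T^{i_{n+1}}\cdots T^{i_{l-1}},$$

where $p\sigma^{i}$ here denotes the signed measure $y\mapsto p(y)\sigma^i(y)$. Consequently

$$\mathbb Q_mF-\frac mN\dot p\,u=\sum_{1\le n<l\le m}\mathbb E\Big[\sigma^{i_n}(X)\,\big(T^{i_{n+1}}\cdots T^{i_{l-1}}f^{i_l}\big)(X)\Big],$$

with $X\sim p$ independent of the indices.

Condition on $i_{n+1},\dots,i_l$. Then $i_n$ is uniform on a set of size at least $N-m+1\ge N/m$. By (12), the average of $\sigma^{i_n}$ over this set has $L^2(p)$ norm at most $\sqrt{m/N}$. By Jensen's inequality and (11), the second factor has mean square at most $2^m\mathcal D^2$, after averaging over the indices. Therefore

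$$\Big|\mathbb Q_mF-\frac mN\dot p\,u\Big|\le m^{5/2}\,2^{m/2}\,\mathcal D/\sqrt N. \tag{16}$$

**Step 4: parallel updates are close to sequential ones.** Let $n<l$. The states $x_{n-1}$ and $x_n$ agree at $i_l$. By (10), the laws $T^{i_l}_{x_{n-1}}$ and $T^{i_l}_{x_n}$ are thus images of the two posteriors under the same channel. The pair $(i_n,i_l)$ is uniform among distinct pairs, so data processing and (5) give

$$\mathbb Q_m\,\chi^2\big(T^{i_l}_{x_{n-1}}\,\big\|\,T^{i_l}_{x_n}\big)\le2^{n-1}\phi^2. \tag{17}$$

For $m\le1$ the two laws coincide. For $m=2$, (17) says $\chi^2(\mathbb P_2\|\mathbb Q_2)\le\phi^2$. With (15), this gives $|\mathbb P_2F-\mathbb Q_2F|\le4\phi\mathcal D$.

For $m\ge3$, let $\mathbb H_l$ use the sequential rule for the first $l$ draws and the parallel rule afterwards. Then $\mathbb H_1=\mathbb P_m$ and $\mathbb H_m=\mathbb Q_m$. Consecutive hybrids differ only in the conditional law of one draw, so

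$$\mathsf H^2(\mathbb H_{l-1},\mathbb H_l)=\mathbb Q_m\,\mathsf H^2\big(T^{i_l}_{x_0},T^{i_l}_{x_{l-1}}\big).$$

The triangle and Minkowski inequalities, together with (17), give $\mathsf H:=\mathsf H(\mathbb P_m,\mathbb Q_m)\le\binom m22^{m/2}\phi$. We now use the identity

$$\mathbb P_m-\mathbb Q_m=\big(\sqrt{\mathbb P_m}-\sqrt{\mathbb Q_m}\big)^2+2\sqrt{\mathbb Q_m}\big(\sqrt{\mathbb P_m}-\sqrt{\mathbb Q_m}\big).$$

Since $|F|\le1$, it implies

$$|\mathbb P_mF-\mathbb Q_mF|\le\mathsf H^2+2\mathsf H\,(\mathbb Q_mF^2)^{1/2}\le m^42^m\phi^2+m^32^m\phi\mathcal D.$$

**Step 5: summation.** We have $\sum_mw_m\,m/N=h$. The terms $m\le1$ contribute no error, and $\phi^2$ appears only for $m\ge3$. Summing against $z^m/m!$ gives

$$|pPu-pu-h\,\dot p\,u|\le Cz^2\big(\phi+N^{-1/2}\big)\mathcal D+Cz^3\phi^2.$$

By (14), $\mathcal D\le2\sqrt{V(u)/z}$. Also $z^3(\phi^2+1/N)\le2\alpha^2$. Together with (13), this proves (7). □

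### B.4 Proofs of Proposition 3 and Theorem 2

The bound (8) is trivial if $Nh>1/2$, so assume otherwise. Let $\alpha^2=\sum_k\alpha_k^2$ and $\rho=\sum_k(Nh_k^2+\epsilon_k)$. Then

$$\alpha^2\le BN^2h^2+Nh^2\sum_kh_k\mathcal I_{\beta_k},\qquad\rho\le BNh+\sum_k\epsilon_k.$$

It suffices to prove $\mathrm{TV}(\widehat p_B,p_B)\le C(\alpha+\rho)$, and we may assume $\alpha,\rho\le1$.

Let $u_K$ be the indicator of an event, and set $u_k=\widetilde P_ku_{k+1}$. Define

$$E_k(u)=p_{\beta_k}\widetilde P_ku-p_{\beta_{k+1}}u,\qquad\mathcal V=\sum_kV_k(u_{k+1}).$$

For $u$ with values in $[0,1]$, $|E_k(u)|$ is at most the right side of (7) plus $\epsilon_k$. Squaring is $2$-Lipschitz on $[0,1]$, so $V_k(u^2)\le4V_k(u)$. Cauchy–Schwarz now gives

$$\sum_k|E_k(u_{k+1})|+\sum_k|E_k(u_{k+1}^2)|\le C\big(\alpha\sqrt{\mathcal V}+\alpha^2+\rho\big). \tag{18}$$

To bound $\mathcal V$, center the variance at $u_k(X)$ and replace $P_k$ by $\widetilde P_k$. This yields

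$$V_k(u_{k+1})\le p_{\beta_k}\widetilde P_ku_{k+1}^2-p_{\beta_k}u_k^2+\epsilon_k=p_{\beta_{k+1}}u_{k+1}^2-p_{\beta_k}u_k^2+E_k(u_{k+1}^2)+\epsilon_k.$$

Summing and using (18) gives $\mathcal V\le C+C\sqrt{\mathcal V}$, and hence $\mathcal V\le C$. Finally,

$$\widehat p_Bu_K-p_Bu_K=p_0u_0-p_Bu_K=\sum_kE_k(u_{k+1}),$$

so (18) proves Proposition 3.

For Theorem 2, Proposition 1 gives $\sum_kh_k\mathcal I_{\beta_k}\le N\mathcal T^\sharp$. Proposition 2 gives

$$\sum_kh_k\mathcal I_{\beta_k}\le24(2+\log S)N^{3/2}\int_0^Be^{5\beta/2}\,d\beta\le C(\log S)\,e^{5B/2}N^{3/2}.$$

Insert these bounds in (8), and use $(1+B)N\le(e^BN)^{5/4}$. For one-jump samplers, $\sum_k\epsilon_k\le BNh/2$ is absorbed. □

### B.5 Proof of Corollary 1

Let $\theta=3/(5+8\delta)$, so that $\kappa=\frac54(1+\theta)=2-2\delta\theta$. Apply Theorem 2 up to the first grid point at or beyond $\theta\log N$, or up to $B$ if there is none. The error there is at most $C\sqrt{\log S}\,N^\kappa h$.

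For a later step, put $\Lambda=\sum_i\Lambda^i$ and let $0\le u\le1$. The second derivative of $P_ku(x)$ in the step size is a rate-weighted sum of averaged second differences of $u$. Its absolute value is at most $2\Lambda(x)^2$. With (13) and $\epsilon_k\le Nh_k^2/2$, this gives

$$\mathrm{TV}\big(p_{\beta_k}\widetilde P_k,p_{\beta_{k+1}}\big)\le h_k^2\big(\mathbb E\Lambda(X)^2+N\big).$$

We have $\bar d_\beta(a)\le Se^{-\delta\beta}$. By Jensen's inequality and conditional independence,

$$\mathbb E\Lambda(X)^2\le\mathbb E\Big(\sum_id(X^i,A^i)\Big)^2\le N^2S^2e^{-2\delta\beta_k}+N\le S^2N^\kappa+N.$$

Markov kernels contract total variation, so the later steps add at most $Bh(S^2N^\kappa+2N)$. For the last claim, $\Pr(X\ne A)\le NSe^{-\delta B}$ at time $B$, and we take $B=\delta^{-1}\log(2NS/\varepsilon)$. □

### B.6 Proof of Corollary 2

We may assume $Nh\le1/2$. By Propositions 2 and 3, it suffices to show $\sum_kh_k\mathcal G_{\beta_k}\le C(S,B,g)N$.

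**Step 1: entropy dissipation.** Let $H_i(\beta)=-\mathbb E_\beta\log\pi^i_{\beta,X}(A^i)\in[0,\log S]$. On differentiating, the term from the posterior vanishes because the posterior sums to one. The term from the joint law gives

$$-\dot H_i(\beta)=\sum_j\mathbb E_\beta\sum_{v\ne X^j}G_\beta(X^j,v)\,\mathrm{KL}\big(\pi^i_X\|\pi^i_{X^{j\to v}}\big).$$

Any two tokens are joined by a simple path of fewer than $S$ edges, so

$$\gamma_{ij}(x)\le S\sum_b\sum_{v\sim b}\mathsf H^2\big(\pi^i_{x^{j\to b}},\pi^i_{x^{j\to v}}\big).$$

The right side does not depend on $x^j$. By (1), each value of $X^j$ has probability at least $e^{-B}/S$ given the other tokens. Hence $\mathcal G_\beta\le-S^2e^Bg^{-1}\sum_i\dot H_i(\beta)$, and

$$\int_0^B\mathcal G_\beta\,d\beta\le S^2e^Bg^{-1}N\log S.$$

**Step 2: passage to the grid.** Let $\beta\in[\beta_k,\beta_{k+1}]$. Since $|\partial_\beta\log p_\beta|\le N$, we have $p_{\beta_k}\le2p_\beta$. The score variance is at most $1/4$, so the joint laws of $(A,X)$ at these two times have KL divergence at most $Nh^2/8$. By the chain rule,

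$$\mathbb E_{\beta_k}\mathsf H^2\big(\pi^i_{\beta_k,X},\pi^i_{\beta,X}\big)\le Nh^2/8.$$

The same bound holds at $X^{j\to U}$ with an extra factor $e^B$, by the density bound in Appendix B.2. The triangle inequality with three terms gives

$$\mathcal G_{\beta_k}\le6\,\mathcal G_\beta+\tfrac38(1+e^B)N^3h^2\le6\,\mathcal G_\beta+e^BN.$$

Integrating over each step completes the proof. □

### B.7 Proof of Theorem 3

In this proof, constants depend on the codebook and $B$. Let $\tau=\frac1S\sum_aW_B(a\mid a)-\frac1S>0$ and $\ell_0=\lfloor N\tau^2/4\rfloor$. Since $1\le K\le c_0N$, choosing $c_0$ small makes $N$ large.

Draw $\ell$ uniformly from $\{1,\dots,\ell_0\}$, put $M=2^\ell$, and draw independent uniform words $z_1,\dots,z_M\in[S]^N$. The *planted* data law is $\frac12\mathrm{Unif}+\frac1{2M}\sum_m\delta_{z_m}$. We compare its sampler with the *null* sampler, which uses the posterior of uniform data.

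**Step 1: one step at a fixed state.** Fix $k$ and $x$. Let $\bar\pi$ be the null posterior, which is a product measure, and let $\bar{\mathbb E}$ denote its expectation. Put $L=S^N\bar\pi$ and $Z=\frac1M\sum_mL(z_m)$. The planted posterior is

$$\frac{\bar\pi+\frac1M\sum_mL(z_m)\delta_{z_m}}{1+Z}.$$

For Euler and sampled AVE, let $\psi^i_v(a)$ be the probability that coordinate $i$ ends at $v$, given the clean token $a$. For AVE, let $\psi^i_v(a)=h_kr(v\mid x^i,a)$, for $v\ne x^i$ only. Let $\bar\theta^i_v$ and $\theta^i_v$ be the means of $\psi^i_v$ under the null and planted posteriors. Indices with $\bar\theta_v^i=0$ have $\psi^i_v\equiv0$ and are omitted.

The KL divergence of the null step with respect to the planted step is at most $\sum_{i,v}(\theta^i_v-\bar\theta^i_v)^2/\theta^i_v$. For Euler and sampled AVE, this is $\mathrm{KL}\le\chi^2$. For AVE, the update is determined by the first arrival on $[0,1]$ among independent Poisson processes of intensities $\theta^i_v$. The bound then follows from data processing and $\bar\theta\log(\bar\theta/\theta)-\bar\theta+\theta\le(\theta-\bar\theta)^2/\theta$.

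Since $\theta\ge\bar\theta/(1+Z)$, the divergence is at most $\|\Xi\|^2$, where

$$\Xi=\frac1M\sum_mL(z_m)\,\xi(z_m),\qquad\xi^i_v(a)=\frac{\psi^i_v(a^i)-\bar\theta^i_v}{(\bar\theta^i_v)^{1/2}}.$$

Under $\bar\pi$, the blocks $\xi^i$ are independent and centered. For $v\ne x^i$ we have $\bar{\mathbb E}(\xi_v^i)^2\le\max_a\psi^i_v(a)$, and these terms sum to at most $Sh_k$. The term $v=x^i$, if present, is at most $1-\bar\theta^i_{x^i}\le h_k$. Hence

$$\bar{\mathbb E}\|\xi\|^2\le2SNh_k,\qquad\|\mathrm{Cov}_{\bar\pi}\,\xi\|_{\mathrm{op}}\le2Sh_k. \tag{19}$$

**Step 2: averaging over the code.** Let $\eta=(Nh_k)^{-1/2}$. Call $(k,x)$ *bad* if $L(z_m)>M\eta$ for some $m$. Given $M$, this has probability at most $\bar{\mathbb E}[(M/L)\mathbf 1\{L>M\eta\}]$. Averaging over $\ell$ and summing the geometric series bounds it by $2\sqrt{Nh_k}/\ell_0$.

Let $I=\mathbf 1\{L\le M\eta\}$. If $(k,x)$ is not bad, $\Xi$ equals the truncated sum $\Xi'$ in which $L$ is replaced by $LI$. Given $M$,

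$$\mathbb E\|\Xi'\|^2\le\bar{\mathbb E}\big[(L/M)\,I\,\|\xi\|^2\big]+\|\bar{\mathbb E}[I\xi]\|^2.$$

By (19) and another geometric series, the first term averages over $\ell$ to at most $4S\sqrt{Nh_k}/\ell_0$. The second is at most $2Sh_k\mathrm{Var}_{\bar\pi}I$. With an independent copy $L'$ of $L$ under $\bar\pi$,

$$\sum_\ell\mathrm{Var}_{\bar\pi}I\le\tfrac12\big(1+\bar{\mathbb E}|\log_2L-\log_2L'|\big)\le C\sqrt N.$$

The first inequality counts the thresholds between $L$ and $L'$. The second holds because $\log L$ is a sum of $N$ independent terms, each of range at most $2B$.

**Step 3: whole trajectories.** Consider an intermediate sampler that takes the null step at bad pairs and the planted step elsewhere. Let $t$ be the total variation distance between its trajectory and the null trajectory. It can be coupled to agree with the planted sampler until it meets a bad pair. So the null and planted trajectories are within $2t+\Pr_{\mathrm{null}}(\text{meet a bad pair})$.

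The null trajectory is independent of the code, so Step 2 applies along it. Also $\sum_k\sqrt{Nh_k}\le\sqrt{NKB}$. Let $\widehat q$ be the null output law. The KL chain rule and the inequalities of Pinsker and Jensen give

$$\mathbb E\,\mathrm{TV}(\widehat p_B,\widehat q)\le C\sqrt{K/N}+C\big(\sqrt{K/N}+N^{-1/2}\big)^{1/2}\le Cc_0^{1/4}.$$

**Step 4: a distinguishing event.** Let $E$ consist of the sequences that agree with some $z_m$ in at least $N(1/S+\tau/2)$ places. Hoeffding's inequality gives

$$\mathbb E\,p_B(E)\ge\tfrac12\big(1-e^{-N\tau^2/2}\big),\qquad\mathbb E\,\widehat q(E)\le2^{\ell_0}e^{-N\tau^2/2}\le e^{-N\tau^2/4}.$$

For small $c_0$, it follows that $\mathbb E\,\mathrm{TV}(\widehat p_B,p_B)\ge1/3$. Some code attains this bound. □

### B.8 Proof of Theorem 4

**Step 1: the codebook.** Let $D=N^{10}$, and let $f_{\omega,y}$, $(\omega,y)\in\{0,1\}^2$, be orthonormal vectors. There are two kinds of tokens.

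- *Carriers* of type $(\omega,y)$ are embedded at $2f_{\omega,y}$. Each type has $D^3$ copies if $\omega=0$ and $D^2$ copies if $\omega=1$.
- Four *sources* $(z,q)\in\{0,1\}^2$ are embedded at $\frac12f_{0,z}+f_{1,z\oplus q}$.

The largest squared distance is $8$. In these units the inverse temperature is $t=\beta/8$, and the window $[B-8,B]$ is $[t_*-1,t_*]$ with $e^{2t_*}=D$.

A source $(z,q)$ *matches* the types $(0,z)$ and $(1,z\oplus q)$, and a carrier matches its own type. A source has squared distances $13/4$ and $5/4$ to its matching types, and $21/4$ to the others. In the window, its two matching types have total weight of order $D^{11/8}$, and all other tokens have total weight $O(D^{3/8})$. The probabilities $w_0,w_1$ of the matching types are the same for all sources, and satisfy

$$w_0+w_1=1-O(1/D),\qquad w_1/w_0=e^{2(t-t_*)}.$$

A clean carrier emits its own type with probability $1-O(1/D)$. (The sources $(0,0)$ and $(1,1)$ become harder to distinguish over the window, so this path has no Markov forward process.)

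**Step 2: the data and the posterior.** With probability $1-1/N$, draw $z\in\{0,1\}^N$ uniformly and set $A^i=(z^i,q)$ with $q=\bigoplus_iz^i$. With probability $1/N$, let $A$ be a string of carriers whose type string $(\omega,y)$ has law

$$F(\omega,y)=\frac{2^{-N}}{(N+1)\binom N{|\omega|}}.$$

Suppose $X$ is a carrier string of type $(\omega,y)$. This type string has probability at least $F(\omega,y)/(2N)$. We bound the contribution of clean strings that fail to match it somewhere.

For source strings, drop the parity constraint and sum over $q$ and $z$. Since $w_0^{N-|\omega|}w_1^{|\omega|}\le1/\binom N{|\omega|}$, their contribution is at most

$$2^{1-N}\,w_0^{N-|\omega|}w_1^{|\omega|}\big[(1+O(1/D))^N-1\big]=O(N^2/D)\,F(\omega,y).$$

For carrier strings, changing one type changes $F$ by a factor of at most $N$. They contribute at most $F(\omega,y)[(1+O(N/D))^N-1]$, which is of the same order. So the posterior probability of any mismatch is $O(N^3/D)$, uniformly over carrier strings.

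**Step 3: a reduced chain.** Start the sampler from the exact law $p_{B-8}$, with $h=8/n$. We make four modifications, each of which changes the trajectory law by $o(1)$.

1. Use Euler steps. The cost is $O(nNh^2)=O(N/n)$.
2. Condition the initial state on being a carrier string. The cost is $O(N/D)$.
3. At carrier strings, condition the posterior on matching in every coordinate. The cost is $O(nN^4/D)$.
4. Redirect each jump into a source to the type with $\omega=1$ that matches the drawn clean token.

To justify the last one, note that a minimal-intensity flux leaves only tokens with $d>\bar d$ and enters only tokens with $d<\bar d$. Given a matching clean carrier, a token therefore stays put. Given a matching source, $\bar d$ lies strictly between $5/4$ and $13/4$. So a token with $\omega=1$ stays put, and a token with $\omega=0$ moves to the matching type with $\omega=1$ or to a source. The flux into sources is $O(1/D)$. A token with $\omega=0$ is still at its initial copy, which is uniform within its type. The expected number of jumps into sources is thus $O(N/D)$.

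The resulting chain is simple. In each step, all coordinates with $\omega^i=0$ *switch* independently with a common probability $\theta\le h$, which depends on the state and the step. A switch sends $(0,y^i)$ to $(1,y^i\oplus\hat q^i)$. The $\hat q^i$ are independent draws from the posterior of $q$ among matching source strings. If no source string matches, then $\theta=0$.

**Step 4: double switches stop the chain.** A matching source string has $z^i=y^i\oplus\omega^iq$, so it must satisfy

$$\bigoplus_iy^i=(1+|\omega|)\,q\pmod2.$$

Call a state *odd* if $|\omega|$ is odd. At an odd state with $\bigoplus_iy^i=1$, no source string matches, and the chain is trapped forever. At an odd state with $\bigoplus_iy^i=0$, both values of $q$ are equally likely. Exactly two switches from such a state therefore lead to a trap with probability $1/2$.

If the state at step $k$ is odd and has $n'\ge2$ coordinates with $\omega^i=0$, put $\mu_k=n'\theta\le1/2$. Otherwise put $\mu_k=0$. In the first case, the conditional probability of entering a trap is at least

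$$\tfrac12\binom{n'}2\theta^2(1-\theta)^{n'-2}\ge\mu_k^2/16.$$

A trap is entered at most once, so $\mathbb E\sum_k\mu_k^2\le16$ and $\mathbb E\sum_k\mu_k\le4\sqrt n$. The expected number of switches from odd states is therefore at most $4\sqrt n+1$.

A step with a single switch from an even state leads to an odd state, so the expected number of such steps is at most $4\sqrt n+2$. Steps with two or more switches contribute at most $n(Nh)^2=64N^2/n$ switches in expectation. The expected total is $O(\sqrt n+N^2/n)=o(N)$.

Along the true path, $|\omega|/N$ concentrates at $1/(1+e^2)$ at time $B-8$ and at $1/2$ at time $B$. The sampler started from $p_{B-8}$ thus ends at total variation distance $1-o(1)$ from $p_B$. Starting it from $\widehat p_{B-8}$ changes its output by at most $\mathrm{TV}(\widehat p_{B-8},p_{B-8})$, which proves the theorem. □
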